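# Report Length, Privacy and Error in Range Counting under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-based local differential privacy (Metric-LDP) protects nearby values more strongly than distant ones. Xiang, Ding, He and Zhou showed that, under the $\mathsf L^1$ metric, range queries on $[m]^D$ can be answered with error independent of $m$. Each data owner in their mechanism sends $mD$ bits. Under standard $\epsilon$-LDP with $\epsilon\le1$, one bit is always enough. We ask whether the gain from Metric-LDP survives when reports are short.

We show that it does not. For every fixed $D$, we determine the optimal error of single-round mechanisms up to constant factors, jointly in the number of owners $n$, the domain size $m$, the privacy parameter $\epsilon\le1$ and the report length $b$. For constant $\epsilon$ and large $n$, one-bit reports force squared error $\Theta(n\log^{2D}m)$, which $\epsilon$-LDP already achieves. The error decays as $2^{-b}$ up to $b=D\log\log m$, and only polynomially afterwards. It becomes independent of $m$ at $b=\Theta(\log m)$. We also determine the different trade-off that holds when only the expected report length is limited. The lower bounds allow public randomness and arbitrary estimators.

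## 1 Introduction

In the local model of differential privacy, each data owner randomizes her value before sending it to an untrusted collector. Range counting is a basic task in this model. Under $\epsilon$-LDP, hierarchical mechanisms answer a range query on $[m]^D$ with expected squared error $O(n\log^{2D}m/\epsilon^2)$ [8, 21].

Xiang et al. [22] removed the dependence on $m$ by using Metric-LDP. Their encoder compares each coordinate with all $m$ thresholds and applies randomized response to every comparison. For small $\epsilon$ the error is $O(n(2/\epsilon^2)^D)$.

The domain size thus leaves the error bound but remains in the report. Under $\epsilon$-LDP with $\epsilon\le 1$ this would be harmless, because public randomness compresses any report to one bit at a constant loss [4]. That compression needs the likelihood ratio between every two inputs to be bounded, which is the requirement that Metric-LDP drops. This paper studies how many bits are needed to benefit from the relaxation, and how much benefit remains with fewer.

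### 1.1 Preliminaries

**Definition 1 (Metric-LDP [2, 3]).** A randomized algorithm $\mathcal A$ on $[m]^D$ is $E_{\mathsf L^1}$-LDP with parameter $\epsilon$ if
$$\Pr[\mathcal A(x)=v]\le e^{\epsilon\|x-x'\|_1}\Pr[\mathcal A(x')=v]$$
for all inputs $x,x'$ and outputs $v$.

It suffices to check inputs at distance one.

**Definition 2 ($b$-bit mechanism).** A public seed $\omega$ is drawn from a distribution on a finite set, independently of the data. Owner $i$ holds $x_i\in[m]^D$ and uses her own coins to send $\mathcal A_i(x_i,\omega)\in\{0,1\}^b$. For every $i$ and $\omega$, the algorithm $\mathcal A_i(\cdot,\omega)$ must be $E_{\mathsf L^1}$-LDP. The collector answers queries by arbitrary functions of the seed and the reports.

**Notations.** The logarithm $\log$ has base 2. Constants in $O,\Theta,\lesssim,\gtrsim$ depend only on $D$. Unless stated otherwise, $m\ge4$ and $0<\epsilon\le1$. We write
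$$L=\log m,\qquad \ell=\log\min\{m,2/\epsilon\}\ge1,\qquad \kappa_k=\frac{L}{\log(1+2^{b/k}/L)}\quad(1\le k\le D).$$
The quantity $\kappa_k$ increases with $k$, and
$$\kappa_k^k=\begin{cases}\Theta\big(L^{2k}/2^b\big)&\text{if } b\le k\log L,\\[2pt] \Theta\Big(\big(L/(1+b-k\log L)\big)^k\Big)&\text{if } b\ge k\log L.\end{cases}\tag{1}$$
Inequalities between vectors are coordinatewise.

### 1.2 Problem Statement and Our Main Results

A range $R\subseteq[m]^D$ is a product of intervals, and its count is $c(R)=\sum_i\mathbf 1_R(x_i)$. The *error* of a mechanism is the maximum of $\mathrm E[(\hat c(R)-c(R))^2]$ over datasets of size $n$ and ranges $R$.

**Reports of bounded length (Sections 3 and 4).** Our main result is the following.

**Theorem 1.** *For all integers $n,b\ge1$, the optimal error of a $b$-bit mechanism is $\Theta(\min\{n^2,nV\})$, where*
$$V=\kappa_D^D+\frac{(\kappa_{D-1}+\ell^2)^{D-1}}{\epsilon^2}.$$
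*For $D=1$ the second term is $1/\epsilon^2$.*

Table 1 lists special cases. With constant $\epsilon$ and constant $b$, no Metric-LDP mechanism improves on the known $\epsilon$-LDP bound by more than a constant factor. With $b=\lceil\log m\rceil$, our reports are exponentially shorter than those of [22], and their factor $\epsilon^{-2D}$ becomes at most $\epsilon^{-2}\log^{2D-2}(2/\epsilon)$.

| Mechanism | Report length | Error divided by $n$ |
|---|---|---|
| $\epsilon$-LDP [8, 21], with [4] | $1$ | $O(L^{2D}/\epsilon^2)$ |
| Xiang et al. [22] | $mD$ | $O(\epsilon^{-2D})$ |
| This work | $O(1)$ | $\Theta(L^{2D}+L^{2D-2}/\epsilon^2)$ |
| This work, $\epsilon=1$ | $b\le D\log L$ | $\Theta(L^{2D}/2^b)$ |
| This work, $\epsilon=1$ | $D\log L\le b\le L$ | $\Theta((L/(1+b-D\log L))^D)$ |
| This work | $b\ge L$ | $\Theta(\ell^{2D-2}/\epsilon^2)$ |

*Table 1: Error of range counting for fixed $D$ and $n\ge V$.*

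**Reports of bounded expected length (Section 5).** Suppose instead that reports come from a finite set of binary strings, possibly including the empty string. We require only that $\mathrm E|\mathcal A_i(x,\omega)|\le b$ for all $i$ and $x$, where the expectation includes the seed.

**Theorem 2.** *For all $n,b\ge1$, the optimal error with expected report length at most $b$ is $\Theta(\min\{n^2,n\bar V\})$, where*
$$\bar V=\frac Lb+\frac1{\epsilon^2}\quad(D=1),\qquad\qquad \bar V=\frac{\ell^{2D-4}}{\epsilon^2}\Big(\ell^2+\frac Lb\Big)\quad(D\ge2).$$

The two models can differ polynomially. For $\epsilon=1$ and $2D\log L\le b\le L$, we have $V=\Theta((L/b)^D)$ and $\bar V=\Theta(L/b)$.

They agree on the length needed for the full benefit of the relaxation. Let $m$ and $n$ be large in terms of $\epsilon$ and $D$. In either model, the length needed to come within a constant factor of the unrestricted optimum is
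$$\Theta(\epsilon^2\log m)\quad\text{if }D=1,\qquad\qquad \Theta\big(\log m/\log^2(2/\epsilon)\big)\quad\text{if }D\ge2.$$
Necessity follows from Theorem 2. Sufficiency follows from Theorem 1, (1) and $\ell\le2/\epsilon$.

## 2 Related Work: Range Queries and Short Reports

**Range queries.** The closest work is [22], which builds on range counting under Blowfish policies in the central model [13]. It gives no lower bound on report length. Under $\epsilon$-LDP, Edmonds, Nikolov and Ullman [10] characterize linear queries by factorization norms. Lower bounds are also known for quantiles [1] and for integrated CDF error [17]. These lower bounds assume bounded likelihood ratios on the whole domain, and so they do not give the trade-off studied here.

**Short reports.** Bassily and Smith [4] and Feldman and Talwar [12] compress $\epsilon$-LDP reports. Chen, Kairouz and Özgür [7] determine privacy and communication trade-offs for means and frequencies. Chaudhuri, Guo and Rabbat [6] design short unbiased reports numerically, including under metric privacy.

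In communication complexity, comparing two $L$-bit integers takes $\Omega(L)$ bits of one-way communication [18]. This suggests the term $L/b$ in one dimension. It does not give the power $D$, the transition at $D\log L$ bits, or the dependence on $\epsilon$.

**Techniques that we borrow.** Sampling a tree level and hashing the node is standard for range queries under LDP [8, 21]. The three-point inverse of geometric noise appears in Hillebrand et al. [14]. Lemma 4 is a version of the duality between two-point lower bounds and linear estimators [9, 15, 20]. The one-dimensional case of Lemma 5 follows standard arguments in dyadic harmonic analysis [5, 11, 19]. We prove the versions that we need.

## 3 Multi-dimensional Range Queries with Short Reports

A *scheme* for a family of functions consists of an encoder for one owner and an estimate $G_f$ for each $f$ in the family. The estimate is computed from the seed and the report. The scheme has *cost* $U$ if, for all $f$ and $x$,
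$$\mathrm E[G_f\mid x]=f(x),\qquad \mathrm E[G_f^2\mid x]\le U.$$
A scheme for range indicators, run independently by all owners and summed, has error at most $nU$. By Minkowski's inequality, a linear combination of functions in the family, with coefficients of total absolute value $C$, can be estimated at cost $C^2U$.

### 3.1 Short Reports without Privacy

The first lemma lets us ignore a constant number of extra bits.

**Lemma 1.** *For $b\ge1$, a scheme with $b+c$ bits and cost $U$ yields one with $b$ bits, cost $2^{c+1}U$ and the same privacy.*

*Proof.* Add to the seed a uniform guess of the last $c+1$ bits. Send the first $b-1$ bits and a flag saying whether the guess is right. If it is, output $2^{c+1}$ times the old estimate. Otherwise output zero. The new report is a post-processing of the old one. ∎

**Lemma 2.** *For $1\le k\le D$, there is a non-private scheme for range indicators on $\{0,\dots,m+3\}^k$ with at most $b+2k+1$ bits and cost $O(1+\kappa_k^k)$.*

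The owner writes each coordinate in a large base. She sends one randomly chosen digit per coordinate, and a single hash of all the digits preceding the chosen ones. The proof is in Appendix A.1.

### 3.2 Range Queries under $E_{\mathsf L^1}$-LDP

We split each interval indicator at scale about $1/\epsilon$. The fine part needs much noise but only one bit. The coarse part needs little noise and is sent using Lemma 2.

**Splitting a range.** Put $J=\lceil\log\min\{m+1,2/\epsilon\}\rceil$ and $T=2^J$. Then $1\le J\le3\ell$ and $T<4/\epsilon$. Moreover, either $T>m$ or $T\ge2/\epsilon$.

Let $f:\mathbb Z\to\{0,1\}$ be the indicator of an interval in $[m]$. Let $P_jf$ be its piecewise linear interpolant at the multiples of $2^j$, so that $P_0f=f$. Let $\Lambda_{j,i}$ be the hat function of height one on $[i2^j,(i+1)2^j]$. The Faber–Schauder expansion is
$$P_{j-1}f-P_jf=\sum_i\alpha_{j,i}(f)\Lambda_{j,i},\qquad \sum_i|\alpha_{j,i}(f)|\le1.\tag{2}$$
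Here $\alpha_{j,i}(f)$ is the value of $f$ at the midpoint of that interval minus the mean of its values at the endpoints. The inequality holds because $f$ has total variation two.

If $\mathbf 1_R(x)=\prod_df_d(x[d])$, then
$$\mathbf 1_R(x)=\sum_{A\subseteq[D]}\ \underbrace{\prod_{d\in A}(f_d-P_Jf_d)(x[d])}_{\text{fine factor}}\ \ \underbrace{\prod_{d\notin A}P_Jf_d(x[d])}_{\text{coarse factor}}.\tag{3}$$

**$E_{\mathsf L^1}$-LDP encoding algorithm.** The seed selects $A\subseteq[D]$ uniformly. The owner sends the following two parts, which use independent randomness.

*Fine part, if $A\ne\emptyset$.* The seed selects $j\in[J]^A$ with probability $p_j=2^{-\min j}/Z$, where $Z$ normalizes. It also contains independent uniform signs $\zeta_i$, indexed by $i\in\{0,\dots,m\}^A$. Define
$$\psi(x)=\sum_i\zeta_i\prod_{d\in A}\Lambda_{j_d,i_d}(x[d]),\qquad \gamma_j=\frac{\epsilon\,2^{\min j}}8<\frac12.$$
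At most one term of $\psi(x)$ is nonzero, so $|\psi|\le1$. The owner sends a bit $S\in\{-1,1\}$ with mean $\gamma_j\psi(x)$.

*Coarse part, if $A\ne[D]$ and $T\le m$.* For each $d\notin A$, the owner rounds $x[d]/T$ without bias to a neighboring integer $u_d$. She sets $z_d=u_d+N_d$, where $\Pr[N_d=v]=2^{-|v|}/3$ for $v\in\mathbb Z$. Both steps use private coins, independently across coordinates. She clips each $z_d$ to $[-1,m+2]$, shifts by one, and encodes the resulting vector by Lemma 2.

**Proposition 1.** *For every seed, this algorithm is $E_{\mathsf L^1}$-LDP.*

*Proof.* Let $x,x'$ differ by one in coordinate $d$. Only one of the two parts depends on that coordinate.

Suppose $d\in A$. Both points lie in one closed dyadic cell with side lengths $2^{j_e}$, $e\in A$. On that cell $\psi$ is a single signed product of hats. Hence
$$\gamma_j|\psi(x)-\psi(x')|\le\gamma_j2^{1-j_d}\le\epsilon/4.$$
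Since $1\pm\gamma_j\psi\ge1/2$, the likelihood ratio is at most $1+\epsilon/2\le e^\epsilon$.

Suppose $d\notin A$ and the coarse part is sent, so that $T\ge2/\epsilon$. The probability of a given $z_d$ is linear in $x[d]$ between consecutive multiples of $T$. Its values at those two multiples differ by a factor of two. A unit step therefore changes it by a factor at most $1+1/T\le e^\epsilon$. The remaining operations are post-processing. ∎

**Range query estimation.** From the fine part, the collector computes
$$G_{\rm fine}=\frac{8Z}{\epsilon}\,S\sum_i\zeta_i\prod_{d\in A}\alpha_{j_d,i_d}(f_d).$$

For the coarse part, let $\varphi_d(u)=f_d(Tu)$. This is the indicator of a possibly empty interval in $[m]$. Put
$$\tilde\varphi_d(z)=5\varphi_d(z)-2\varphi_d(z-1)-2\varphi_d(z+1).$$
Clipping does not change $\tilde\varphi_d(z_d)$, since $\tilde\varphi_d$ vanishes outside $[0,m+1]$. With $k=D-|A|$, the product $\prod_{d\notin A}\tilde\varphi_d(z_d)$ is a combination of range indicators with coefficients of total absolute value at most $9^k$. Let $G_{\rm coarse}$ be its estimate from Lemma 2.

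If $T>m$ and $k\ge1$, set $G_{\rm coarse}=0$. A factor with no coordinates is estimated by $1$. The final estimate is $2^DG_{\rm fine}G_{\rm coarse}$.

### 3.3 Analysis of Algorithm

**Lemma 3.** *Given $x$ and $A$, the two estimates are independent and unbiased for the two factors in (3). If $A\neq\emptyset$, the fine estimate has cost $O(\ell^{2|A|-2}/\epsilon^2)$. If $k\ge1$, the coarse estimate has cost $O(1+\kappa_k^k)$.*

The proof is in Appendix A.2.

**Proof of the upper bound in Theorem 1.** By (3) and Lemma 3, the final estimate is unbiased. The set $A=\emptyset$ contributes $O(1+\kappa_D^D)$ to its cost, and $A=[D]$ contributes $O(\ell^{2D-2}/\epsilon^2)$. Every other set has $1\le k\le D-1$. Since $\kappa_k\le\kappa_{D-1}$ and $\ell\ge1$, it contributes
$$O\big(\epsilon^{-2}\ell^{2(D-1-k)}(1+\kappa_k^k)\big)=O\big(\epsilon^{-2}(\kappa_{D-1}+\ell^2)^{D-1}\big).$$
The total cost is $O(V)$. The report has at most $b+2D+2$ bits, which Lemma 1 reduces to $b$. This gives error $O(nV)$. Always answering zero gives error at most $n^2$. ∎

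## 4 Lower Bounds for Single-round Mechanisms

### 4.1 Reduction to Linear Estimators

Given a mechanism, select an owner uniformly and record her index, the seed and her report. This defines a channel with outputs $y=(i,\omega,v)$ and probabilities
$$q_y(x)=\frac1n\Pr[\omega]\Pr[\mathcal A_i(x,\omega)=v].$$
The channel is $E_{\mathsf L^1}$-LDP. For $b$-bit reports it also satisfies
$$\sum_y\max_xq_y(x)\le2^b.\tag{4}$$
Write $\operatorname{osc}$ for the maximum of a function minus its minimum.

**Lemma 4.** *Suppose the mechanism has error at most $nW$. Let $0<\eta\le1$ and $n\ge512(W+1)/\eta^2$. Then for every range $R$ there is a function $g$ such that*
$$\operatorname*{osc}_x\Big(\sum_yg(y)q_y(x)-\mathbf 1_R(x)\Big)\le\eta,\qquad \max_x\sum_yg(y)^2q_y(x)\le\frac{256(W+1)}\eta.$$

The proof, in Appendix A.3, uses neither privacy nor the report length.

### 4.2 Information in One Report

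**Notations.** Consider a grid $\mathcal G=\prod_{d=1}^k[4^{H_d}]$, where $1\le k\le D$ and each $H_d\ge1$. Split each side recursively into four equal intervals. A *cell* is an internal node $I$ of this tree. Its children, from left to right, are $I_1,\dots,I_4$. A *box* $B$ is a product of $k$ cells, and $|B|$ is the fraction of $\mathcal G$ that it covers. Thus $\sum_B|B|=\prod_dH_d$.

We write $\langle F\rangle_B$ for the average of $F$ on $B$, and $\langle F\rangle$ for its average on the whole grid. Define
$$\Delta_IF=\langle F\rangle_{I_1}-\langle F\rangle_{I_3},\qquad \nabla_Ig=\langle g\rangle_{I_2}-\langle g\rangle_{I_4}.$$
The functionals $\Delta_B$ and $\nabla_B$ apply these operations in every coordinate.

Let $h_B$ be the tensor product of the functions $4(\mathbf 1_{I_2}-\mathbf 1_{I_4})$ over the sides of $B$. The functions $h_B$ are orthogonal, with $\langle h_B^2\rangle=8^k|B|$ and $\langle gh_B\rangle=|B|\nabla_Bg$. The Cauchy–Schwarz and Bessel inequalities give
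$$(\nabla_Bg)^2\le8^k\langle g^2\rangle_B,\qquad \sum_B|B|(\nabla_Bg)^2\le8^k\langle g^2\rangle.\tag{5}$$

A positive function $w$ on $\mathcal G$ has *spread* $(\beta_1,\dots,\beta_k)$ if $\max w\le e^{\beta_d}\min w$ on every line parallel to axis $d$.

**Lemma 5.** *If $w$ has spread $(\beta_1,\dots,\beta_k)$, then every $F:\mathcal G\to\mathbb R$ satisfies*
$$\sum_B|B|\frac{(\Delta_BF)^2}{\langle w\rangle_B}\le\Big\langle\frac{F^2}w\Big\rangle\prod_{d=1}^k32(1+8\beta_d).$$

The proof is in Appendix A.4. The constant in this bound does not depend on the depths $H_d$. Answering range queries, on the other hand, requires a contribution from every combination of levels.

**Lemma 6.** *For $y$ in a finite set, let $F_y:\mathcal G\to\mathbb R$, and let $w_y$ have spread $(\beta_{y,d})_d$. Suppose that numbers $g_t(y)$ satisfy*
$$\operatorname*{osc}_x\Big(\sum_yg_t(y)F_y(x)-\mathbf 1[x\le t]\Big)\le4^{-k}\qquad\text{for all }t\in\mathcal G.\tag{6}$$
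*Then $(\prod_dH_d)^2\lesssim\mathcal N\cdot\mathcal I$, where $\nabla_B$ acts on $t$ and*
$$\mathcal N=\sum_y\sum_B|B|\,\langle w_y\rangle_B(\nabla_Bg(y))^2,\qquad \mathcal I=\sum_y\Big\langle\frac{F_y^2}{w_y}\Big\rangle\prod_d(1+\beta_{y,d}).$$

*Proof.* Apply $\Delta_B$ in $x$ and $\nabla_B$ in $t$ to $\mathbf 1[x\le t]$. Each coordinate gives $1-0-1+1=1$, so the result is one.

For each $t$, the error term in (6) is within $4^{-k}/2$ of a constant, and $\Delta_B$ annihilates constants. The two functionals together are a signed sum of $4^k$ averages. Hence
$$\sum_y\nabla_Bg(y)\,\Delta_BF_y\ge\tfrac12\qquad\text{for every box }B.$$
Multiply by $|B|$ and sum over $B$. Apply Cauchy–Schwarz with weights $\langle w_y\rangle_B$, and then Lemma 5. ∎

We next choose the weights to exploit (4). The choice used is $w_y=q_y+H^k\langle q_y\rangle$, and its second term produces the transition in (1).

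**Lemma 7.** *Let $q$ be a channel on $[4^H]^k$ with $\sum_y\max_xq_y(x)\le M$. Suppose that $|F_y|\le\rho q_y$ pointwise, that (6) holds, and that $\sum_yg_t(y)^2q_y(x)\le U$ for all $t,x$. Then*
$$U\gtrsim\frac1{\rho^2}\left(\frac H{\log(1+M^{1/k}/H)}\right)^k.$$

The proof is in Appendix A.5.

### 4.3 Proof of the Lower Bound in Theorem 1

Let a mechanism have error $nW$. We first show that $W\ge1/6$. Draw the values independently and uniformly from two adjacent points, and let $R$ consist of one of them. Given the seed and the reports, the values remain independent, with posterior odds in $[1/e,e]$. The posterior variance of $c(R)$ is thus at least $ne/(1+e)^2>n/6$.

It therefore suffices to prove $W+1\gtrsim\min\{n,V\}$. Set $\eta=4^{-D}$. If $n<512(W+1)/\eta^2$, we are done. Otherwise Lemma 4 supplies functions $g$ with second moments at most $U=O(W+1)$. We show that $U\gtrsim V$, one term at a time.

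**(i) Report length alone.** Take $k=D$ and $H=\lfloor\log_4m\rfloor\ge L/4$. Let $g_t$ belong to the range $\{x\le t\}$. Lemma 7, with $F_y=q_y$, $\rho=1$ and $M=2^b$, gives $U\gtrsim\kappa_D^D$.

**(ii) Report length and privacy together, for $D\ge2$.** Take $k=D-1$ and the same $H$. Use the channel $x\mapsto q_y(1,x)$, and put
$$F_y(x)=q_y(1,x)-q_y(2,x).$$
Privacy gives $|F_y(x)|\le(e^\epsilon-1)q_y(1,x)\le2\epsilon\,q_y(1,x)$.

Let $g_t$ belong to the range $\{1\}\times\{x\le t\}$. By Lemma 4, $\sum_yg_t(y)F_y(x)$ is within $\eta$ of $\mathbf 1[x\le t]$. Since $2\eta\le4^{-k}$, condition (6) holds. Lemma 7 gives $U\gtrsim\kappa_{D-1}^{D-1}/\epsilon^2$.

**(iii) Privacy alone, for $D\ge2$.** Repeat (ii) with depth $H_0=\max\{1,\lfloor\ell/2\rfloor\}$. We have $4^{H_0}\le\min\{m,4/\epsilon\}$. On this smaller grid all likelihood ratios are at most $e^{4k}$, so we may take $M=e^{4k}$. Lemma 7 gives
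$$U\gtrsim H_0^{2k}/\epsilon^2\gtrsim\ell^{2D-2}/\epsilon^2.$$

**(iv) Privacy alone, for $D=1$.** For $R=\{1\}$, we have
$$\tfrac34\le\sum_yg(y)(q_y(1)-q_y(2))\le2\epsilon\sum_y|g(y)|q_y(1)\le2\epsilon\sqrt U.$$

Together these bounds give $U\gtrsim V$. ∎

**Larger $\epsilon$ and other norms.** Lemma 4 and step (i) do not use privacy. For every $\epsilon\ge1$, and also without privacy, $n$ plus the optimal error is therefore $\Theta(n\min\{n,1+\kappa_D^D\})$. The upper bound comes from the mechanism for $\epsilon=1$. Theorems 1 and 2 also hold for every $\mathsf L^p$ metric, because $\|x\|_1/D\le\|x\|_p\le\|x\|_1$.

## 5 Extension to Variable-length Reports

When only the expected length is limited, a few owners can send long reports while the others send almost nothing.

**Encoding algorithm.** In the coarse part of Section 3.2, replace the scheme of Lemma 2 as follows. With probability $p=\min\{1,b/(3kL)\}$, decided by the seed, the owner sends the entire clipped vector $z$. This takes $k\lceil\log(m+4)\rceil\le3kL$ bits. The estimate is $p^{-1}\prod_d\tilde\varphi_d(z_d)$ if $z$ is sent, and zero otherwise.

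The expected length of the whole report is now at most $b+1$. Let the seed silence the owner entirely with probability $1/2$, and double the estimate when she does report. The expected length becomes at most $(b+1)/2\le b$. Proposition 1 still applies.

**Accuracy analysis.** The coarse estimate is unbiased and has cost $O(1+L/b)$ for every $k$. The contributions to the total cost are:

- $O(1+L/b)$ from $A=\emptyset$;
- $O(\ell^{2D-2}/\epsilon^2)$ from $A=[D]$;
- $O(\ell^{2D-4}(1+L/b)/\epsilon^2)$ from each remaining set, which occurs only when $D\ge2$.

Their sum is $O(\bar V)$. Together with the option of answering zero, this proves the upper bound in Theorem 2. The lower bound uses Lemma 6 with different weights and is proved in Appendix A.6.

## 6 Conclusion

We determined how report length, privacy and error constrain one another in single-round range counting under $E_{\mathsf L^1}$-LDP. For fixed $\epsilon$, the domain size can be removed from the error or from the report length, but not from both. This remains true with public randomness and variable-length coding. We have not optimized the dependence of the constants on $D$, and our lower bounds do not cover interactive mechanisms.

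## Appendix A Missing Proofs

### A.1 Proof for Lemma 2

Every range is a signed sum of $2^k$ orthants $\{z<t\}$, with $t\in\{0,\dots,m+4\}^k$. It suffices to estimate their indicators.

Fix integers $s,a\ge1$. Write each coordinate as $K=\lceil\log(m+5)/s\rceil\le3L$ digits of $s$ bits, most significant first. For $j\in[K]^k$, let $\operatorname{dig}_j(z)$ list digit $j_d$ of each coordinate $d$. Let $\operatorname{pre}_j(z)$ list all the preceding digits. Considering the first differing digit in each coordinate gives
$$\mathbf 1[z<t]=\sum_{j\in[K]^k}\mathbf 1[\operatorname{pre}_j(z)=\operatorname{pre}_j(t)]\,\mathbf 1[\operatorname{dig}_j(z)<\operatorname{dig}_j(t)].\tag{7}$$

The seed contains a uniform $j$ and a uniformly random function $h$ from prefix lists to $\{0,1\}^a$. The report is $(\operatorname{dig}_j(z),h(\operatorname{pre}_j(z)))$, which has $ks+a$ bits. The estimate is
$$G=K^k\,\xi\,\mathbf 1[\operatorname{dig}_j(z)<\operatorname{dig}_j(t)],\qquad \xi=\frac{\mathbf 1[h(\operatorname{pre}_j(z))=h(\operatorname{pre}_j(t))]-2^{-a}}{1-2^{-a}}.$$
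If the prefixes agree, then $\xi=1$. Otherwise $\xi$ has mean zero and second moment $1/(2^a-1)\le2^{1-a}$. By (7), $G$ is unbiased. At most one term of (7) is nonzero, so
$$\mathrm E[G^2]\le K^k(1+2^{1-a}K^k).$$

If $2^b\le L^k$, choose $s=1$ and $a=b$. The report has $b+k$ bits, and the cost is $O(L^{2k}/2^b)=O(\kappa_k^k)$.

Otherwise choose $s=\lceil\log(1+2^{b/k}/L)\rceil$ and $a=\lceil k\log L\rceil$. Then $s\le2+b/k-\log L$, so $ks+a\le b+2k+1$. Also $2^{-a}K^k\le3^k$ and $K\le1+3\kappa_k$. The cost is $O(1+\kappa_k^k)$. ∎

### A.2 Proof for Lemma 3

Independence holds by construction.

For the fine part, $\mathrm E[S\zeta_i\mid j]=\gamma_j\prod_{d\in A}\Lambda_{j_d,i_d}(x[d])$, and $8Z\gamma_j/\epsilon=1/p_j$. By (2),
$$\mathrm E[G_{\rm fine}\mid j]=p_j^{-1}\prod_{d\in A}(P_{j_d-1}f_d-P_{j_d}f_d)(x[d]).$$
Averaging over $j$ telescopes in each coordinate and gives the fine factor. Also by (2), $|G_{\rm fine}|\le8Z/\epsilon$. The cost bound follows from
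$$Z\le\sum_{j\in[J]^A}\sum_{d\in A}2^{-j_d}\le|A|J^{|A|-1}.$$

For the coarse part, suppose first that $T>m$. Then $[m]$ contains no multiple of $T$, so $P_Jf_d=0$ and the estimate is exact.

Otherwise, the noise probabilities $\nu(v)=2^{-|v|}/3$ satisfy
$$5\nu(v)-2\nu(v-1)-2\nu(v+1)=\mathbf 1[v=0].$$
Hence $\mathrm E[\tilde\varphi_d(z_d)\mid u_d]=\varphi_d(u_d)$. Unbiased rounding gives $\mathrm E[\varphi_d(u_d)]=P_Jf_d(x[d])$. The coordinates are independent, so $\prod_d\tilde\varphi_d(z_d)$ is unbiased for the coarse factor. Lemma 2, applied conditionally on $z$, finishes the proof. ∎

### A.3 Proof for Lemma 4

For a distribution $P$, write $q_y(P)=\sum_xP(x)q_y(x)$. If the values are drawn independently from $P$, then
$$\mathrm E\big[(\hat c(R)/n-P(R))^2\big]\le\sigma^2:=2(W+1)/n.$$

**Two distributions.** Let $Q,Q'$ be the laws of the seed and all reports under $P,P'$. Let $\mathrm{Aff}=\sum\sqrt{QQ'}$ be their affinity. Bound $|P(R)-P'(R)|$ by the sum of the distances from $\hat c(R)/n$ to the two values. Multiplying by $\sqrt{QQ'}$, summing and applying Cauchy–Schwarz gives
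$$|P(R)-P'(R)|\cdot\mathrm{Aff}\le2\sigma.$$
Given the seed, the reports are independent and their affinities multiply. Using $\prod_ia_i\ge1-\sum_i(1-a_i)$ for $a_i\in[0,1]$, and averaging over the seed, we get
$$\mathrm{Aff}\ge1-\frac n2\sum_y\Big(\sqrt{q_y(P)}-\sqrt{q_y(P')}\Big)^2.$$
Consequently,
$$|P(R)-P'(R)|\ge4\sigma\quad\Longrightarrow\quad\sum_y\Big(\sqrt{q_y(P)}-\sqrt{q_y(P')}\Big)^2\ge\frac1n.\tag{8}$$

**Duality.** Put $\tau=\eta^2/(256(W+1))$. For distributions $\mu,\mu',\pi$, write $\delta=\mu(R)-\mu'(R)$ and
$$\Phi(g;\mu,\mu',\pi)=\delta-\sum_yg(y)\big(q_y(\mu)-q_y(\mu')\big)+\tau\sum_yg(y)^2q_y(\pi).$$
Minimizing each quadratic gives $\inf_g\Phi=\delta-\chi/(4\tau)$, where
$$\chi=\sum_y\frac{(q_y(\mu)-q_y(\mu'))^2}{q_y(\pi)}\in[0,\infty]$$
and $0/0=0$. We claim that this infimum is at most $\eta/2$.

The claim is clear if $\delta\le\eta/2$. Otherwise let $s=8\sigma/\eta$. The assumption on $n$ gives $s\le1/2$. The distributions $P=(1-s)\pi+s\mu$ and $P'=(1-s)\pi+s\mu'$ satisfy the premise of (8). Both $q_y(P)$ and $q_y(P')$ are at least $q_y(\pi)/2$, so the sum in (8) is at most $s^2\chi/2$. Thus $\chi\ge2/(ns^2)=4\tau$, and $\inf_g\Phi\le\delta-1\le0$. This proves the claim.

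The function $\Phi$ is continuous, convex in $g$, and affine in $(\mu,\mu',\pi)$, which ranges over a compact convex set. Under these conditions the infimum and maximum can be exchanged [16]. Hence some $g$ has $\max_{\mu,\mu',\pi}\Phi\le\eta$. This maximum equals
$$\operatorname*{osc}_x\Big(\sum_yg(y)q_y(x)-\mathbf 1_R(x)\Big)+\tau\max_x\sum_yg(y)^2q_y(x).$$
Both terms are nonnegative, so each is at most $\eta$. ∎

### A.4 Proof for Lemma 5

**One dimension.** Define a measure by $\nu(I)=|I|\langle w\rangle_I$. Let $\phi=F/w$, and let $\phi_I=\langle F\rangle_I/\langle w\rangle_I$ be its $\nu$-average on $I$. Note that $\int\phi^2d\nu=\langle F^2/w\rangle$.

For a cell $I$, put $p_j=\nu(I_j)/\nu(I)$. Then
$$\frac{\Delta_IF}{4\langle w\rangle_I}=p_1(\phi_{I_1}-\phi_I)-p_3(\phi_{I_3}-\phi_I)+(p_1-p_3)\phi_I.$$
With $a_I=\nu(I)(p_1-p_3)^2$, Cauchy–Schwarz gives
$$|I|\frac{(\Delta_IF)^2}{\langle w\rangle_I}\le32\sum_{j=1}^4\nu(I_j)(\phi_{I_j}-\phi_I)^2+32\,a_I\phi_I^2.\tag{9}$$
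The sum over $j$ equals $\sum_j\nu(I_j)\phi_{I_j}^2-\nu(I)\phi_I^2$. Summed over all cells, it telescopes to at most $\int\phi^2d\nu$.

For the second term, Pinsker's inequality gives
$$(p_1-p_3)^2\le\Big(\sum_j|p_j-\tfrac14|\Big)^2\le2\sum_jp_j\ln(4p_j).$$
Since $4p_j=\langle w\rangle_{I_j}/\langle w\rangle_I$, we obtain
$$a_I\le2\Big(\sum_j\nu(I_j)\ln\langle w\rangle_{I_j}-\nu(I)\ln\langle w\rangle_I\Big).$$
This also telescopes. For every cell $I'$,
$$\sum_{I\subseteq I'}a_I\le2\int_{I'}\ln\frac w{\langle w\rangle_{I'}}\,d\nu\le2\beta_1\nu(I').\tag{10}$$

Let $\phi^*(x)=\max_{I\ni x}|\phi_I|$. For $s>0$, the maximal cells with $\phi_I^2>s$ partition the set $\{(\phi^*)^2>s\}$. Apply (10) to each of them and integrate over $s$. This gives
$$\sum_Ia_I\phi_I^2\le2\beta_1\int(\phi^*)^2d\nu\le8\beta_1\int\phi^2d\nu,$$
where the last step is Doob's $L^2$ maximal inequality. Summing (9) proves the case $k=1$.

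**Higher dimensions.** Write $B=I\times B'$ and fix $B'$. Apply the one-dimensional case to the function $u\mapsto\Delta_{B'}F(u,\cdot)$ and the weight $u\mapsto\langle w(u,\cdot)\rangle_{B'}$. Averaging preserves the ratio bound $e^{\beta_1}$. After summing over $B'$, the left side of the lemma is at most
$$32(1+8\beta_1)\ \mathrm E_u\sum_{B'}|B'|\frac{(\Delta_{B'}F(u,\cdot))^2}{\langle w(u,\cdot)\rangle_{B'}},$$
where $u$ is uniform. Apply induction for each fixed $u$. ∎

### A.5 Proof for Lemma 7

Discard outputs with $q_y\equiv0$. Apply Lemma 6 with
$$w_y=q_y+H^k\langle q_y\rangle.$$

**Bounding $\mathcal N$.** The first inequality in (5) gives $\sum_y\langle q_y\rangle_B(\nabla_Bg(y))^2\le8^kU$ for each box, and $\sum_B|B|=H^k$. The second inequality gives
$$\sum_y\langle q_y\rangle\sum_B|B|(\nabla_Bg(y))^2\le8^kU.$$
The two terms of $w_y$ therefore contribute at most $8^kH^kU$ each, and $\mathcal N\le2\cdot8^kH^kU$.

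**Bounding $\mathcal I$.** Put $\theta_y=\max_xq_y(x)/(H^k\langle q_y\rangle)$. The weight $w_y$ has spread $\ln(1+\theta_y)$ in every direction. Also $F_y^2/w_y\le\rho^2q_y\min\{1,\theta_y\}$. Hence
$$\mathcal I\le\rho^2\sum_y\langle q_y\rangle\min\{1,\theta_y\}\big(1+\ln(1+\theta_y)\big)^k\lesssim\rho^2\sum_y\langle q_y\rangle\Psi(\theta_y),$$
where $\Psi(\theta)=\ln^k(1+\theta^{1/k})$. For $\theta\le1$, the last step uses $\Psi(\theta)\ge\theta\ln^k2$. For $\theta\ge1$, it uses $1+\ln(1+\theta)\le(k+2)\ln(1+\theta^{1/k})$.

With $u=\theta^{1/k}$, we have
$$\Psi'(\theta)=\frac1{1+u}\Big(\frac{\ln(1+u)}u\Big)^{k-1}.$$
This is positive and decreasing, so $\Psi$ is increasing and concave. The numbers $\langle q_y\rangle$ sum to one, and $\sum_y\langle q_y\rangle\theta_y\le M/H^k$. Jensen's inequality gives $\mathcal I\lesssim\rho^2\Psi(M/H^k)$.

Lemma 6 now yields $H^{2k}\lesssim H^kU\rho^2\ln^k(1+M^{1/k}/H)$, as required. ∎

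### A.6 Proof for the Lower Bound in Theorem 2

The reduction at the start of Section 4.3 and steps (iii) and (iv) do not use the report length. It remains to show $U\gtrsim L/b$ for $D=1$, and $U\gtrsim\ell^{2D-4}L/(b\epsilon^2)$ for $D\ge2$.

For $D=1$, take $k=1$, $\rho=1$, and $F_y,g_t$ as in step (i). For $D\ge2$, take $k=D-1$, $\rho=2\epsilon$, and $F_y,g_t$ as in step (ii). Use the grid with depth $H_0$ in its first $k-1$ coordinates and depth $H=\lfloor\log_4m\rfloor$ in its last coordinate. Condition (6) holds as before.

For $u\in[4^H]$, put $p_y(u)=q_y(1,\dots,1,u)$. Since $4^{H_0}\le4/\epsilon$, privacy gives
$$|F_y(x)|\le\rho\,e^{4D}p_y(x[k]).$$
Discard outputs with $p_y\equiv0$, and apply Lemma 6 with
$$w_y(x)=p_y(x[k])+\langle p_y\rangle.$$

**Bounding $\mathcal N$.** Fix the last cell $I$ of a box $B'\times I$. Apply the second inequality in (5) to the first $k-1$ coordinates, and the first inequality to the last coordinate. For uniform $t$, this gives
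$$\sum_{B'}|B'|(\nabla_{B'\times I}\,g(y))^2\le8^k\,\mathrm E_t\big[g_t(y)^2\mid t[k]\in I\big].$$
The average of $w_y$ on the box does not depend on $B'$. Multiplying by that average and summing over $y$ gives at most $2\cdot8^kU$. Since $\sum_I|I|=H$, we get $\mathcal N\lesssim HU$.

**Bounding $\mathcal I$.** The weight has spread zero in the first $k-1$ directions. In the last direction it has spread $\beta_y=\ln(1+\max p_y/\langle p_y\rangle)$.

For $y=(i,\omega,v)$, let $\pi(v\mid i,\omega)$ be the probability of report $v$ on input $(1,\dots,1,u)$ with $u$ uniform. Then $\max p_y/\langle p_y\rangle\le1/\pi(v\mid i,\omega)$, so
$$\sum_y\langle p_y\rangle\beta_y\le\ln2+\mathrm E\Big[\ln\frac1{\pi(v\mid i,\omega)}\Big]\le(2b+2)\ln2.$$
The last step is Gibbs' inequality against the distribution $2^{-2|v|-1}$ on binary strings, together with $\mathrm E|v|\le b$. Since $\langle F_y^2/w_y\rangle\lesssim\rho^2\langle p_y\rangle$, we get $\mathcal I\lesssim\rho^2b$.

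Lemma 6 gives $(H_0^{k-1}H)^2\lesssim HU\rho^2b$. Therefore $U\gtrsim\ell^{2k-2}L/(b\rho^2)$, which is the required bound in both cases. ∎
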